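\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}^+}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}

\title{Parameter Synthesis for Timed Automata with Two Parametric Clocks and
Polynomial Constraints in One Integer Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study parameter synthesis for timed automata whose clocks are compared with
polynomials in one integer parameter. We show that if at most two parametric
clocks are updated on cycles of the automaton, then the feasible region of every
reachability or safety property is a computable finite union of arithmetic
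progressions. Moreover, the feasible region of a reachability property splits
into finitely many progressions, on each of which the optimal reachability time
is a computable polynomial. This holds in discrete and in dense time, for
constraints of any degree and with any number of other clocks. Earlier
decidability results for two parametric clocks concern linear constraints, and a
second parameter or a third such clock is known to cause undecidability. We also
show that emptiness is undecidable for a fixed formula with nested until
operators, already for two clocks and quadratic constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The timing constants of a real-time system are often derived from a single design
quantity, and not always linearly. Consider a bus shared by $p$ stations. If the
length of a slot grows with $p$ and each station owns one slot per round, then a
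time-out that covers a round is quadratic in $p$. The designer wants to know for
which $p$ the system is correct, and how its response time depends on $p$.

\emph{Timed automata} \cite{AD94} answer these questions for one value of $p$ at a
time, and a series of such checks says nothing about the values that were not
tried. \emph{Parametric timed automata} (PTAs) \cite{AHV93} keep $p$ symbolic. The
\emph{synthesis problem} asks for the set of all parameter values under which a
property holds, called the feasible region. The \emph{emptiness problem} asks
whether this set is empty.

\subsection{Decidable parametric timed automata}

Decidability depends mainly on the number of \emph{parametric clocks}, that is,
clocks that are compared with parameters; see the survey \cite{Andre19}. For
integer parameters and reachability properties the following is known. Emptiness
is decidable with one parametric clock \cite{AHV93,BBLS15}. It is undecidable with
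three parametric clocks, even for one parameter \cite{BBLS15}. With two parametric
clocks and one parameter, in discrete time, it is decidable \cite{BO17} and
EXPSPACE-complete \cite{GH21}. Tan and Wang \cite{TW26} recently proved that it is
undecidable with two clocks and two parameters.

In all these results the constraints are linear. Dai, Chen, Liu, Xia, Zhan and
Larsen \cite{Dai18} proposed constraints $x\prec f$ and $x-y\prec f$, where $f$ is
an integer polynomial in the parameters. They studied automata with one parametric
clock by cylindrical algebraic decomposition. For two parametric clocks their
syntax raises a question that we have not seen in the literature. An expression
such as $p^2$ is in effect a second parameter, tied to the first one. \emph{Does a
two-clock automaton with polynomial constraints in one integer parameter behave
like the decidable one-parameter model, or like the undecidable two-parameter
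model?} There is a reason to expect the latter: with constraints of degree $d$,
the difference of the two clocks can hold $d$ independent numbers below $p$.

\subsubsection{Contribution}
We show that, for reachability and safety, the model behaves like the
one-parameter model in every degree. Call a clock \emph{recurrent} if it is
updated on a cycle of the automaton. Let $\TA$ be a PTA with one integer
parameter, polynomial constraints and at most two recurrent parametric clocks. Let
$\phi$ be a state property, which may compare any clocks with polynomials. We
prove the following, in both discrete and dense time.
\begin{enumerate}
\item The feasible regions of $\exists\Diamond\phi$ and $\forall\Box\phi$ are
computable finite unions of arithmetic progressions (Corollary~\ref{cor:synth}).
\item The optimal time to reach $\phi$ is a computable polynomial, or is infinite,
on each part of a computable partition of $\ZZ$ into finitely many progressions
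(Theorem~\ref{thm:main}).
\end{enumerate}
Consequently, with several integer parameters and the same restriction on clocks,
synthesis is solvable along every curve parametrised by integer polynomials
(Corollary~\ref{cor:curve}). The rows of Table~\ref{tab:results} taken from the
literature show that we cannot allow a second parameter, a third recurrent
parametric clock, or, in dense time, a rational parameter. We also show that the
result does not extend to nested until formulas (Theorem~\ref{thm:nested}). We
give no upper bound on the complexity of our algorithm.

\begin{table}
\caption{Known results and our results}
\label{tab:results}
\centering
{\scriptsize
\begin{tabular}{|c|c|c|c|c|c|l|}
\hline
Time & Parameters & Constraints & P-clocks & NP-clocks & Property & Result\\
\hline
$\NN$ & 1 integer & linear & 2 & any & $\exists\Diamond$ &
 emptiness decidable \cite{BO17,GH21}\\
$\NN,\RR$ & 2 integer & linear & 2 & 0 & $\exists\Diamond$ &
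 undecidable \cite{TW26}\\
$\NN,\RR$ & 1 integer & linear & 3 & 0 & $\exists\Diamond$ &
 undecidable \cite{BBLS15}\\
$\RR$ & 1 rational & linear & 1 & 3 & $\exists\Diamond$ &
 undecidable \cite{Miller00}\\
\hline
$\NN,\RR$ & 1 integer & polynomial & $2^{*}$ & any &
 $\exists\Diamond,\forall\Box$ & synthesis solvable (Cor.~\ref{cor:synth})\\
$\NN,\RR$ & 1 integer & quadratic & 2 & 0 & nested $\mathsf{U}$ &
 undecidable (Thm.~\ref{thm:nested})\\
\hline
\end{tabular}

\smallskip
P-clocks are parametric and NP-clocks are not. ``Undecidable'' refers to
emptiness.\\
${}^{*}$Any number of further parametric clocks is allowed if they are not
recurrent.}
\end{table}

\subsubsection{Related work}
The closest results are those of Bundala and Ouaknine \cite{BO17}, G\"oller and
Hilaire \cite{GH21}, and Tan and Wang \cite{TW26}. Besides proving undecidability,
Tan and Wang compute, for two-clock automata in discrete time and fixed $k>0$, the
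ultimately periodic set of $G$ for which the valuation $(G+k,G)$ is feasible.
Corollary~\ref{cor:curve} extends this from such lines to polynomial curves,
without their quantitative bounds.

As in \cite{HOW16,BO17,GH21}, we represent two clocks by one bounded counter.
Shifting pieces of a counter run, and separating the counter values near the
multiples of the parameter from the others, are ideas from the linear case
\cite{BO17,GH21}. There the remaining updates are constants. Here they are
polynomials again, and a summary of a long piece of a run is a set of updates that
grows with the parameter. Our main step is to find a class of counter systems that
is closed under taking such summaries, so that the degree can be lowered by one at
a time.

Linear arithmetic with coefficients that are polynomials in one parameter is
studied in \cite{CLS12,BGW17,MS25}. Lemma~\ref{lem:normal} uses the base-$n$
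expansion method of Chen, Li and Sam \cite{CLS12}, in the form used by Bogart,
Goodrick and Woods \cite{BGW17}. This logic has no transitive closure operator, so
those results do not by themselves apply to reachability. Execution times of
one-clock PTAs are expressed in a parametric Presburger arithmetic in
\cite{AAL24}. Theorem~\ref{thm:nested} adapts an encoding from \cite{GHOW10}. We
take the model from \cite{Dai18}, but use none of the results of that paper.

\subsubsection{Organization}
Section~\ref{sec:pta} defines the model and the problems.
Section~\ref{sec:counter} proves that reachability in counter systems with
polynomial bounds is definable in a parametric linear arithmetic.
Section~\ref{sec:two} applies this to PTAs. Section~\ref{sec:nested} treats nested
properties.

\section{Parametric Timed Automata}
\label{sec:pta}

\subsection{Preliminaries}

We write $\NN$, $\ZZ$, $\QQ$ and $\RR$ for the nonnegative integers, the integers,
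the rationals and the nonnegative reals. The time domain $\TT$ is $\NN$ or $\RR$.
The fractional part of $\theta$ is $\fr(\theta)$. A \emph{progression} is a set
$\{r+ak\mid k\in\NN\}$ with $r,a\in\ZZ$; for $a=0$ it is a singleton. In
Sections~\ref{sec:counter} and~\ref{sec:two}, $[l,u)$ and $[l,u]$ denote intervals
of integers.

Except in Corollary~\ref{cor:curve} there is one parameter $p$, which ranges over
$\ZZ$. An \emph{atomic constraint} over a finite set $X$ of clocks has the form
$x\prec e$, $-x\prec e$ or $x-y\prec e$, where $x,y\in X$,
${\prec}\in\{<,\le\}$ and $e\in\ZZ[p]$. A \emph{constraint} is a finite
conjunction of atomic constraints. An \emph{update set} contains at most one
update $x:=b$, with $b\in\NN$, for each clock $x$.

\subsection{Parametric timed automata}

\begin{definition}[PTA]
A PTA $\TA$ consists of a finite set of locations, an initial location $q_0$, a
finite set $X$ of clocks, a constraint $I_q$ for each location $q$, called its
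invariant, and finitely many transitions $(q,g,u,q')$. Here $g$ is a constraint,
called the guard, and $u$ is an update set.
\end{definition}

Action labels play no role and are omitted. A clock is \emph{parametric} if it
occurs, in a guard or an invariant, in an atomic constraint whose polynomial is
not constant. Otherwise it is \emph{concrete}. A clock is \emph{recurrent} if it
is updated by a transition that lies on a cycle of the graph of locations.

\subsection{Semantics of PTA}

For $n\in\ZZ$, the timed automaton $\TA[n]$ is obtained by substituting $n$ for
$p$. Its states are the pairs $(q,\omega)$ such that $\omega:X\to\TT$ satisfies
$I_q$. A \emph{delay} $\theta\in\TT$ leads from a state $(q,\omega)$ to a state
$(q,\omega+\theta)$. Invariants are convex, so $I_q$ holds throughout the delay. A
transition $(q,g,u,q')$ leads from a state $(q,\omega)$ satisfying $g$ to a state
$(q',\omega')$, where $\omega'$ results from applying $u$ to $\omega$. A \emph{run}
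is a finite sequence of delays and transitions, and its \emph{duration} is the sum
of its delays. A state is \emph{reachable} if some run leads to it from the state
$(q_0,\mathbf 0)$.

\subsection{Two synthesis problems for PTA}

A \emph{state property} $\phi$ is a Boolean combination of locations and atomic
constraints over any of the clocks. The automaton $\TA[n]$ satisfies
$\exists\Diamond\phi$ if some reachable state satisfies $\phi$. It satisfies
$\forall\Box\phi$ if all reachable states do.

\begin{problem}[Parameter synthesis]
Given $\TA$ and a formula $\psi$ of one of these two forms, compute
$\Gamma(\TA,\psi)=\{n\in\ZZ\mid\TA[n]\models\psi\}$.
\end{problem}

\begin{problem}[Optimal time]
Given $\TA$ and $\phi$, compute the function $\Opt_{\TA,\phi}$ that maps
$n\in\ZZ$ to the infimum of the durations of the runs of $\TA[n]$ from
$(q_0,\mathbf 0)$ to a state satisfying $\phi$. The infimum of the empty set is
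$\infty$.
\end{problem}

\begin{example}
Take one location with invariant $x\le p^2+1\wedge y\le p+2$. One self-loop resets
$x$ when $x=p^2+1$, and another resets $y$ when $y=p+2$. Let $\phi$ be
$x=0\wedge y=1$, and consider $p\ge0$. Then $\phi$ can hold at time $\theta$
exactly when $\theta$ is a multiple of $p^2+1$ and $\theta\equiv1\pmod{p+2}$.
Since $p^2+1\equiv5\pmod{p+2}$, the feasible values are those with
$p\not\equiv3\pmod5$. For $p\equiv2\pmod 5$ the optimal time is
$(p^2+1)(p+3)/5$.
\end{example}

\section{Counter systems with polynomial bounds}
\label{sec:counter}

From now on $n$ ranges over $\NN$. The phrase ``for large $n$'' means for all $n$
above a computable threshold. We first introduce a class of families of sets, and
then show that it contains the reachability relations of bounded counter systems.

\subsection{Definable families}

A \emph{formula} is a first-order formula over integer variables. Its atoms have
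the form
\[
f_0(n)+f_1(n)v_1+\dots+f_k(n)v_k<0\qquad(f_i\in\QQ[n]),
\]
and each of its quantifiers is bounded by a condition $|v|\le h(n)$ with
$h\in\QQ[n]$. The symbol $n$ is never quantified.

\begin{definition}[Definable family]
A family $S=(S_n)_{n\in\NN}$ of subsets of $\ZZ^k$ is definable if there are a
formula $\Phi$ and a polynomial $h$ such that
$S_n=\{v\mid\Phi(n,v)\}\subseteq[-h(n),h(n)]^k$ for all $n$.
\end{definition}

All our definability statements are effective: $\Phi$ and $h$ are computed from
the input. We often drop the argument $n$. Definable families are closed under
union, intersection, projection, sum of sets and composition of relations.
Congruences modulo a constant can be expressed by bounded quantifiers.

Suppose that each $S_n$ is finite and computable from $n$. To prove that $S$ is
definable, it suffices to do so for large $n$, since finitely many members can be
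listed in the formula. It also suffices to find $a\ge1$ and $n_0$ such that
$(S_{an+r})_n$ is definable for every $r\in[n_0,n_0+a)$. Indeed, we can substitute
$(n-r)/a$ for $n$ in the formulas and distinguish cases by the residue of $n$. We
call this \emph{passing to progressions}.

We use one classical result. A \emph{linear set} is a set
$\{\beta+\sum_i j_i\pi_i\mid j_i\in\NN\}$, with a base $\beta$ and finitely many
nonzero periods $\pi_i$.

\begin{theorem}[Ginsburg and Spanier \cite{GS66}]
\label{thm:gs}
A subset of $\ZZ^k$ defined in Presburger arithmetic is a finite union of linear
sets, which can be computed from the formula.
\end{theorem}

\begin{definition}[Simplex]
Let $b,\alpha_1,\dots,\alpha_g\in\ZZ[n]^k$ with $g\ge1$. The simplex with base $b$
and generators $\alpha_i$ is the family of sets
\[
\Big\{\,b(n)+\sum_{i=1}^g\lambda_i\alpha_i(n)\ \Big|\
\lambda_i\in\NN,\ \sum_{i=1}^g\lambda_i=n\,\Big\}.
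\]
Its vertices are the vectors $b+n\alpha_i\in\ZZ[n]^k$.
\end{definition}

\begin{lemma}
\label{lem:normal}
Given finitely many definable families, one can compute $a\ge1$ and $n_0$ with the
following property. For each given family $S$ and each $r\in[n_0,n_0+a)$, the
family $(S_{an+r})_n$ is a computable finite union of simplices.
\end{lemma}

\begin{proof}
Consider one family $S$. Choose $D$ such that, for $n\ge2$, all bounds in its
definition are smaller than $n^D$. Every integer $v$ with $|v|<n^D$ can be written
as $\ev_n(c)=\sum_{i<D}c_in^i$ with digits $|c_i|<n$. Replace each free or bound
variable by $D$ such digits, keeping the bounds on the quantifiers as atoms.

After clearing denominators, an atom becomes $\sum_{i=0}^E\ell_in^i<0$. Each
$\ell_i$ is an integer affine form in the digits, so $|\ell_i|\le Cn$ for a
computable integer $C$. Put $\kappa_0=0$, and define integer carries by
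\begin{equation}
\label{eq:carry}
0\le\ell_i+\kappa_i-\kappa_{i+1}n<n\qquad(0\le i\le E).
\end{equation}
By induction, $|\kappa_i|\le2C+2$. The sum $\sum_i\ell_in^i$ equals
$\kappa_{E+1}n^{E+1}$ plus a number in $[0,n^{E+1})$, so it is negative exactly
when $\kappa_{E+1}<0$. Hence the atom is the disjunction of the conditions
\eqref{eq:carry} over the finitely many carry vectors with $\kappa_{E+1}<0$. For a
fixed carry vector these conditions are linear in $n$ and the digits.

Thus the set of pairs $(n,c)$, where $n\ge2$ and $c$ is a digit vector with
$\ev_n(c)\in S_n$, is Presburger definable. Write it as a finite union of linear
sets by Theorem~\ref{thm:gs}. It has finitely many points over each $n$ and none
over $n<2$, so every period has a positive $n$-coordinate. Let $a$ be a common
multiple of these coordinates, over all the given families. Replace each period by
a multiple of itself, and split the linear sets accordingly, so that every period
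has $n$-coordinate $a$. Let $n_0\ge2$ exceed the $n$-coordinates of all bases.

Fix $r\ge n_0$ and a linear set whose base has $n$-coordinate $\beta_0$. It has no
point over any $an+r$ unless it has a period and $r-\beta_0=ja$ for some
$j\in\NN$. In that case its points over $an+r$ are the base plus a sum of exactly
$n+j$ periods. Absorb $j$ of the periods into the base, in each of the finitely
many ways. Finally apply $\ev_{an+r}$, which is a linear map with coefficients in
$\ZZ[n]$. The result is a finite union of simplices. \qed
\end{proof}

For $h\in\NN[n]$, let $S^{\le h}$ be the family of all sums of at most $h(n)$
elements of $S_n$, with repetitions allowed.

\begin{lemma}
\label{lem:star}
If $S$ is definable, then so is $S^{\le h}$.
\end{lemma}

\begin{proof}
Pass to progressions, so that $S$ is a finite union of simplices. The sums of
exactly $j$ elements of one simplex are the vectors
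$jb+\sum_i\lambda_i\alpha_i$ with $\lambda_i\in\NN$ and $\sum_i\lambda_i=jn$,
because $jn$ generators can be divided into $j$ groups of $n$. Use one variable
$j$ for each simplex, and require that these variables sum to at most $h$. All
conditions are linear over $\ZZ[n]$, and all variables are polynomially bounded.
\qed
\end{proof}

\subsection{Counter systems}

\begin{definition}[Counter system]
A counter system $\CS$ has a finite set of states. Each state $q$ has an interval
$J_q=[l_q(n),u_q(n))$ with $l_q,u_q\in\ZZ[n]$. Each pair of states has a label
$S_{qq'}$, which is a definable family of subsets of $\ZZ\times\NN$. The degree of
$\CS$ is the largest degree of a length $u_q-l_q$, where constants have degree
$0$.
\end{definition}

Fix $n$. A \emph{configuration} is a pair $(q,z)$ with $z\in J_q$. There is a
\emph{step} of \emph{cost} $t$ from a configuration $(q,z)$ to a configuration
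$(q',z')$ if $(z'-z,t)\in S_{qq'}$. This vector is the \emph{effect} of the step.
The first coordinate of a vector $v$ is its \emph{displacement} $\delta(v)$. A
\emph{path} is a possibly empty sequence of consecutive steps, and its cost is the
sum of their costs. For $H\in\NN[n]$ put
\[
R^H_{qq'}=\{(z,z',t)\mid t\le H\text{ and some path of cost $t$ leads from
$(q,z)$ to $(q',z')$}\}.
\]
For each $n$ this set is finite and computable. We prove that it is definable by
induction on the degree. The induction step has three parts.
\begin{enumerate}
\item We cut the intervals of largest degree into pieces of equal length.
\item We show that a path which must stay far from the ends of these pieces can be
rearranged into a bounded number of definable parts.
\item We keep only the configurations near the ends. They form a counter system of
lower degree.
\end{enumerate}

Two operations change the graph of configurations only by a definable renaming. We
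can \emph{cut} a state into several states whose intervals partition its interval
and which inherit its labels. We can \emph{translate} an interval by a polynomial
in $\ZZ[n]$, adjusting the displacements in the labels. Both operations preserve
unions of simplices and their generators. States whose intervals are empty for
large $n$ are discarded.

\begin{lemma}
\label{lem:prepare}
Let $\CS$ have degree $d\ge1$. After passing to progressions, cutting and
translating, we may assume that there are $L,M\in\ZZ[n]$, of degrees $d$ and $d-1$
and with positive leading coefficients, such that the following hold for large
$n$.
\begin{itemize}
\item[(a)] Each state is either \emph{long}, with interval $[0,L)$, or
\emph{short}, with an interval of length at most $M$.
\item[(b)] Each label is a finite union of simplices, and any two generators
$\alpha,\alpha'$ of the same simplex satisfy $|\delta(\alpha-\alpha')|\le M$.
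\item[(c)] Each vertex $v$ of these simplices satisfies $|\delta(v)|\le M$ or
$|\delta(v)|\ge L-M$.
\end{itemize}
\end{lemma}

\begin{proof}
Remove from $S_{qq'}$ the vectors whose displacement is not in $J_{q'}-J_q$. This
does not change the steps. Then apply Lemma~\ref{lem:normal} to the labels and
pass to progressions, which does not change the degree. The displacements in a
label lie in an interval of length $O(n^d)$. Comparing two vertices of a simplex
gives $n\,\delta(\alpha-\alpha')=O(n^d)$, so $\delta(\alpha-\alpha')=O(n^{d-1})$.

Put $L=n^d-C_0n^{d-1}$. Choose $C_0\in\NN$ so that every interval whose length has
leading term $cn^d$ has length at least $cL$ for large $n$. Here $c$ is a positive
integer. Cut such an interval into $c$ intervals of length $L$ and a remainder of
length $O(n^{d-1})$. Translate the former to $[0,L)$.

For a vertex $v$, the polynomial $\delta(v)$ has integer coefficients. So either
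it is $O(n^{d-1})$, or its absolute value is at least $n^d-O(n^{d-1})$. All three
statements now hold with $M=Cn^{d-1}$ for a sufficiently large integer $C$. \qed
\end{proof}

\subsection{Reducing paths to bridges}
\label{sec:bridges}

Fix $H$ and a system as in Lemma~\ref{lem:prepare}. Let $s$ be the number of long
states. Let $m$ be the sum of $\binom g2$ over all simplices of all labels, where
$g$ is the number of generators. Put
\[
K=s+1,\qquad B=(s+m)(s+1)+2s.
\]
These numbers do not depend on $n$. We take $n\ge1$ large enough that
Lemma~\ref{lem:prepare} applies and $L>2KM$.

Let $h\in\NN[n]$ be at least $H+1$ times the number of configurations. Every
triple in $R^H_{qq'}$ is realised by a path of at most $h$ steps, because a
shortest such path never repeats a configuration with the same accumulated cost.

A configuration $(q,z)$ has \emph{margin} $\mu$ if $q$ is long and
$\mu\le z<L-\mu$. It is \emph{deep} if it has margin $KM$, and \emph{shallow}
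otherwise. A vector or a step is \emph{small} if its displacement has absolute
value at most $M$, and \emph{large} otherwise.

A \emph{loop} at $q$ consists of long states $q=q_0,q_1,\dots,q_k=q$, where
$1\le k\le s$, together with small vectors $v_i\in S_{q_{i-1}q_i}$. Its effect is
$\sum_iv_i$. Let $E_q^+$ be the set of effects of loops at $q$ with nonnegative
displacement, and $E_q^-$ the set of those with negative displacement. Both
families are definable. There is a \emph{sweep} of cost $t$ from $(q,z)$ to
$(q,z')$ if
\[
(z'-z,t)\in(E_q^+)^{\le h}\cup(E_q^-)^{\le h}.
\]

\begin{definition}[Bridge]
A bridge is a sequence of configurations $c_0,\dots,c_k$, with $1\le k\le B+2$, in
which $c_1,\dots,c_{k-1}$ are deep. Each configuration is linked to the next by a
step or a sweep, and the first and last links are steps. The cost of the bridge is
the sum of the costs of its links.
\end{definition}

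The number of links is bounded, and sweeps are definable by
Lemma~\ref{lem:star}. So the triples $(z,z',t)$ for which a bridge of cost $t$
leads from $(q,z)$ to $(q',z')$ form a definable family. The \emph{inner}
configurations of a path are those other than its first and last.

\begin{lemma}
\label{lem:sound}
For every bridge there is a path with the same ends and cost whose inner
configurations have margin $M$.
\end{lemma}

\begin{proof}
Both ends of a sweep in a bridge are deep. Execute its loops one after another.
Their displacements have the same sign, so between two loops the counter lies
between its values at the two ends. During a loop it moves by at most $sM$. Hence
every configuration visited has margin $(K-s)M=M$. \qed
\end{proof}

\begin{lemma}
\label{lem:complete}
For every path of $\ell$ steps, $1\le\ell\le h$, there is a concatenation of
bridges with the same ends and cost in which consecutive bridges meet at shallow
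configurations.
\end{lemma}

\begin{proof}
We use induction on $\ell$. A single step is a bridge, so let $\ell\ge2$. Suppose
that some path with the same ends, cost and number of steps has a shallow inner
configuration. Then we split that path there and apply the induction hypothesis to
both parts. We may therefore assume the following.
\begin{itemize}
\item[$(*)$] Every path with the same ends, cost and number of steps as the given
one has only deep inner configurations.
\end{itemize}
We show that in this case one bridge suffices. Let $\pi$ be the path without its
first and last step. We modify $\pi$ while keeping its ends, cost and number of
steps. By $(*)$, whenever the result is a path, all its configurations are deep
again.

\smallskip\noindent
\emph{First, we bound the number of large steps.} Represent the effect of each
step of $\pi$ in a simplex of its label, with multiplicities $\lambda_i$. Call
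$\{i\mid\lambda_i>0\}$ the \emph{support} of the step. Choose $\pi$ and these
representations so that the sum of the sizes of the supports is minimal.

Suppose that two steps use the same simplex of the same label, and that both
supports contain two distinct indices $i,j$. In the earlier step increase
$\lambda_i$ and decrease $\lambda_j$ by one. In the later step do the opposite.
Both effects remain in the simplex, and their sum is unchanged. The configurations
between the two steps are shifted by $\delta(\alpha_i-\alpha_j)$, which has
absolute value at most $M$ by Lemma~\ref{lem:prepare}(b). They were deep, so the
result is a path, and by $(*)$ they are deep again. We can thus repeat the
operation until one of the two decreasing multiplicities is zero. This contradicts
minimality.

Hence at most $m$ steps have a support with two or more elements. The effect of
any other step is a vertex. That step joins two deep configurations, so its
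displacement has absolute value less than $L-2KM$. By
Lemma~\ref{lem:prepare}(c) it is small. So $\pi$ has at most $m$ large steps.

\smallskip\noindent
\emph{Second, we collect the loops.} From now on we only permute the steps of
$\pi$, each step being given by its two states and its effect. We describe $\pi$
by a sequence of steps, called the \emph{stem}, and a list of loops at $q$ for each
state $q$ on the stem. The \emph{positions} of the stem are its two ends and the
points between consecutive steps, and each position carries a state. The list of
$q$ is executed at the first position that carries $q$. Initially the stem is
$\pi$ and the lists are empty.

Mark the first position of each state, and each position at which a large step
starts. There are at most $s+m$ marks, and the initial position is marked. Suppose
that $s+1$ consecutive positions are unmarked. Two of them carry the same state
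$q$, and the steps between these two form a loop. No list is executed at an
unmarked position, so these steps are consecutive in $\pi$. Remove the loop from
the stem. Put it at the front of the list of $q$ if its displacement is
nonnegative, and at the back otherwise. No first position of a state is removed.

In $\pi$, this moves the loop to an earlier visit of $q$. The configurations
between its new and its old place are shifted by at most $sM$. The configurations
of the loop itself are now within $sM$ of the deep configuration at which it is
inserted. All others are unchanged. Since $s<K$, the result is a path, and by
$(*)$ it is deep again.

Each such operation shortens the stem, so the process stops. At that point no
$s+1$ consecutive positions are unmarked, and the stem has at most $(s+m)(s+1)$
positions. Each list has at most $h$ loops, with those of nonnegative displacement
first, so it amounts to two sweeps. Thus $\pi$ consists of at most $B$ steps and
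sweeps between deep configurations. Together with the first and last step of the
original path, they form a bridge. \qed
\end{proof}

\subsection{Lowering the degree}

\begin{theorem}[Counter systems]
\label{thm:counter}
For every counter system and every $H\in\NN[n]$, the families $R^H_{qq'}$ are
definable.
\end{theorem}

\begin{proof}
We use induction on the degree $d$. If $d=0$, cut and translate so that every
interval is $\{0\}$. The system is then a finite graph whose edges carry definable
sets of costs. Kleene's algorithm expresses the costs of the paths between two
vertices by union, sum and star of these sets. Costs are nonnegative, so we may
intersect with $[0,H]$ after each operation. A sum that is at most $H$ has at most
$H$ nonzero terms. So the star of $T$ can be replaced by $T^{\le H}$, which is
definable by Lemma~\ref{lem:star}.

Let $d\ge1$. Apply Lemma~\ref{lem:prepare} and use the notation of
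Section~\ref{sec:bridges}. We construct a system $\CS'$ whose configurations are
the shallow configurations of $\CS$. Its states are pairs $(q,J)$, where $J$ is
the interval of the state. If $q$ is short, then $J=J_q$. If $q$ is long, then $J$
is one of the $2K$ intervals of length $M$ that partition
$[0,KM)\cup[L-KM,L)$. Thus $\CS'$ has degree at most $d-1$. The label from $(q,J)$
to $(q',J')$ is the definable family of all $(z'-z,t)$ such that $z\in J$,
$z'\in J'$, and a bridge of cost $t$ leads from $(q,z)$ to $(q',z')$.

Every bridge between shallow configurations gives a step of $\CS'$. Conversely,
consider a step of $\CS'$ of cost $t$ from $w\in J$ to $w'\in J'$. There is a
bridge of cost $t$ from some $(q,z)$ to some $(q',z')$, with $z\in J$, $z'\in J'$
and $z'-z=w'-w$. Realise it by a path as in Lemma~\ref{lem:sound}, and add $w-z$
to all its counter values. The ends become $(q,w)$ and $(q',w')$. The inner
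configurations remain configurations, because they had margin $M$ and $|w-z|<M$.
The effects do not change. So every step of $\CS'$ is realised by a path of $\CS$
of the same cost.

Together with Lemmas~\ref{lem:sound} and~\ref{lem:complete}, this gives the
following for large $n$. A triple $(z,z',t)$ with $t\le H$ belongs to $R^H_{qq'}$
if and only if it is realised by the empty path, by one bridge, or by a bridge
followed by a path of $\CS'$ and another bridge. The paths of $\CS'$ of cost at
most $H$ are definable by the induction hypothesis. Hence so is $R^H_{qq'}$. \qed
\end{proof}

\section{Parametric timed automata with two recurrent parametric clocks}
\label{sec:two}

We now pass from PTAs to counter systems. The reduction has three steps.
\begin{enumerate}
\item We replace the clocks by integer counters that advance together, and turn
the state property into a final state.
\item We replace two such counters by their difference, and apply
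Theorem~\ref{thm:counter}.
\item We cut a run into boundedly many phases in which the other counters do not
matter.
\end{enumerate}

\subsection{Reducing satisfaction to reachability in tick automata}

\begin{definition}[Tick automaton]
A tick automaton has finitely many control states, counters and edges. The
counters range over $\NN$. Each edge has a guard, which is a Boolean combination
of atoms $N<f(n)$ and $0<f(n)$, where $N$ is a counter and $f\in\ZZ[n]$. An edge
either does nothing, resets one counter to $0$, or is a tick, which adds $1$ to
all counters. The duration of a run is its number of ticks.
\end{definition}

A run is \emph{accepting} if it leads from a designated initial state, with all
counters $0$, to a designated final state.

\begin{lemma}
\label{lem:tick}
Let $\TA$ have at most two recurrent parametric clocks, and let $\phi$ be a state
property. One can construct a tick automaton and a number $\kappa$ such that:
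\begin{itemize}
\item[(a)] apart from two designated counters, each counter is reset at most
$\kappa$ times in any run from the initial state;
\item[(b)] for every $n\in\NN$, $\Opt_{\TA,\phi}(n)$ is the least duration of an
accepting run, or $\infty$ if there is none.
\end{itemize}
\end{lemma}

\begin{proof}
We first allow atoms $N-N'<f(n)$ and simultaneous updates to constants, and remove
them afterwards.

\smallskip\noindent
\emph{Counters.} We use the region construction of \cite{AD94}, without bounding
the integer parts. Let $\theta$ be the time elapsed since the start. For a clock
$x$, the number $\sigma_x=\theta-x$ changes only when $x$ is updated. Introduce
the counter $N_x=\lfloor\theta\rfloor-\lfloor\sigma_x\rfloor\in\NN$. The control
state holds the location and the order, with ties, of $0$, $\fr(\theta)$ and all
$\fr(\sigma_x)$. We have
\[
x=N_x+\fr(\theta)-\fr(\sigma_x),\qquad
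x-y=N_x-N_y+\fr(\sigma_y)-\fr(\sigma_x).
\]
The polynomials take integer values. So, given the order, each atomic constraint
with polynomial $e$ is equivalent to a comparison of the corresponding counter, or
difference of counters, with $\pm e$ plus a constant.

An update $x:=b$ sets $N_x$ to $b$ and $\fr(\sigma_x)$ to $\fr(\theta)$. In dense
time, a delay moves $\fr(\theta)$ through its successive places in the order, and
the return to $0$ is a tick. In discrete time, all fractional parts are $0$ and a
unit delay is a tick. From every control state we add an edge to a new final
state, guarded by the translation of $\phi$. Every edge also tests the translated
invariant of its source location. The possible moves depend only on the control
state and the counters. Hence there is an accepting run of duration $t$ if and
only if $\TA[n]$ reaches $\phi$ at some time $\theta$ with
$\lfloor\theta\rfloor=t$.

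In dense time, apply the map
$\theta\mapsto\lfloor\theta\rfloor+\varepsilon\fr(\theta)$, with
$0<\varepsilon\le1$, to all time stamps of such a run. This preserves the counters
and the orders, so $\phi$ is also reached at times arbitrarily close to $t$. This
proves (b). The remaining changes preserve the durations of accepting runs.

\smallskip\noindent
\emph{The property.} Add a copy $N_x^*$ of each counter. The automaton guesses the
last update of $N_x$ and applies it also to $N_x^*$, or it guesses at the start
that $N_x$ is never updated. The control records the guess and forbids later
updates of $N_x$. The final edges require that a guess has been made for every
clock, and they evaluate $\phi$ on the copies. Each copy is updated at most once.
The counters $N_x$ of concrete clocks now occur only in atoms with constant
polynomials.

\smallskip\noindent
\emph{Differences and updates.} As in \cite{BPDG98}, keep the truth value of each
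atom $N-N'<f$ in the control. Ticks do not change it. When $N$ is set to $b$, when
$N'$ is set to $b'$, or when both happen, its new value is found by testing
$b-N'<f$, $N-b'<f$ or $b-b'<f$, respectively. Its initial value is found by
testing $0<f$. Next, replace an update $N:=b$ by a reset. Record the offset $b$ in
the control, and subtract it from the polynomials with which $N$ is compared.
Perform simultaneous resets one after another, through new control states.

\smallskip\noindent
\emph{Concrete clocks.} Their counters are still compared only with constants. Cap
them above these constants and store them in the control.

The remaining counters are the copies and the counters of the parametric clocks.
A transition that lies on no cycle is taken at most once. So the counter of a
non-recurrent clock is reset at most as many times as $\TA$ has transitions. This
gives (a), after adding unused counters if necessary. \qed
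\end{proof}

For large $n$, the polynomials that occur in the guards of a tick automaton have
fixed signs and a fixed order. List $0$ and the positive ones as the
\emph{thresholds} $0=f_0<f_1<\dots<f_k$. They divide $\NN$ into the \emph{cells}
$[f_i,f_{i+1})$ and $[f_k,\infty)$. The truth value of a guard depends only on the
cells of the counters.

\subsection{Moving two counters into one}

\begin{lemma}
\label{lem:twocounters}
Consider a tick automaton with two counters, control states $q,q'$, and
$H\in\NN[n]$. The family of all $(V,W,V',W',t)\in[0,H]^5$ such that a run of
duration $t$ leads from $(q,V,W)$ to $(q',V',W')$ is definable.
\end{lemma}

\begin{proof}
We also write $V,W$ for the two counters. They are at most $2H$ throughout such a
run. Each member of the family is computable, so we may take $n$ large.

\smallskip\noindent
\emph{Stays and exits.} A \emph{box} is a product of two cells. A \emph{stay} is a
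run without resets whose counter values all lie in one box. Fix a box and two
control states. Let $U$ be the set of the numbers of ticks on the walks between
these states that use only reset-free edges enabled in the box. This set is
independent of $n$. It is the set of lengths of a regular language, so it is a
computable finite union of progressions. A stay from $(V,W)$ to $(V+t,W+t)$
between the two states exists exactly when both points lie in the box and
$t\in U$.

An \emph{exit} is a stay followed by a reset or by a tick that leaves the box.
Every run is a sequence of exits followed by a stay. Single stays and single exits
with counters at most $2H$ are definable by the description just given.

After an exit, one of the counters equals a threshold. We call an equation $V=f$
or $W=f$, with $f$ a threshold, an \emph{anchor}. An anchor and the difference
$z=V-W$ determine the counters: they are $(f,f-z)$ or $(f+z,f)$.

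Consider an exit from anchored values $(V,W)$ with difference $z$ to values
$(V',W')$ with difference $z'$. Let $(V^-,W^-)=(V+t,W+t)$ be the values before its
last edge. The \emph{cost} of the exit is $V^-$ if that edge resets $V$, and $0$
otherwise. In both cases
\begin{equation}
\label{eq:cost}
\text{duration}=\text{cost}+V'-V.
\end{equation}
By summation, \eqref{eq:cost} also holds for sequences of exits. There are four
cases.
\[
\begin{array}{l|c|c|c|c}
\text{last edge}&\ \text{new anchor}\ &V^-&W^-&\text{cost}\\
\hline
\text{reset of }V&V=0&z-z'&-z'&\ z-z'\\
\text{reset of }W&W=0&z'&z'-z&0\\
\text{tick}&V=g&g-1&\ g-1-z\ &0\\
\text{tick}&W=g&\ g-1+z\ &g-1&0
\end{array}
\]
In the last two rows $z'=z$, and $g$ is the threshold just above the cell of the
counter concerned. Moreover, $t=V^--f$ if the old anchor is $V=f$, and $t=W^--f$
if it is $W=f$. So each of $V,W,V^-,W^-,t$ has the form $e(n)+\epsilon w$, where
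$e\in\ZZ[n]$, $\epsilon\in\{-1,0,1\}$, and $w$ is one of $z$, $z'$, $z'-z$.

Fix the control states, the anchors, the box, and a last edge that is enabled in
the box. There are finitely many such choices. An exit of this type from $z$ to
$z'$ exists if and only if $(V,W)$ and $(V^-,W^-)$ lie in the box, $t\in U$, and,
for a tick, $z'-z=0$. Each of these conditions on a single quantity involves at
most one of $z$, $z'$ and $z'-z$. It is a Boolean combination of comparisons with
polynomials and congruences to polynomials modulo $\nu$. Here $\nu$ is a common
eventual period of all the sets $U$.

\smallskip\noindent
\emph{The counter system.} Partition $[-2H,2H]$ into finitely many intervals with
endpoints in $\ZZ[n]$, so that for large $n$ each of the above comparisons of $z$
or $z'$ is constant on each interval. A state of the system consists of a control
state, an anchor, one of these intervals $J$, and a residue $\rho$ modulo $\nu$.
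Its interval is $J$. Call a configuration \emph{correct} if its value $z$ is
congruent to $\rho$.

For correct configurations, the conditions on $z$ alone and on $z'$ alone are
determined by the two states and by $n$ modulo $\nu$. The other conditions, and
the cost, depend only on $n$ and $z'-z$. Let the label of two states consist of
the pairs $(z'-z,\text{cost})$ allowed by these conditions for some type of exit,
subject to $|z'-z|\le4H$ and $z'-z\equiv\rho'-\rho\pmod\nu$. This label is
definable.

A step from a correct configuration leads to a correct configuration, and it
represents an exit of the same cost. Conversely, every exit from anchored values
with $|z|,|z'|\le2H$ is represented by such a step, with the new anchor given in
the table. By \eqref{eq:cost}, the sequences of exits that concern us have cost at
most $3H$. So Theorem~\ref{thm:counter} and \eqref{eq:cost} define their ends and
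durations. Finally, a run is either a stay, or an exit followed by a sequence of
exits from anchored values and then a stay. Composing these relations and adding
the durations proves the lemma. \qed
\end{proof}

\begin{lemma}
\label{lem:phases}
For the tick automaton of Lemma~\ref{lem:tick} and any $H\in\NN[n]$, the family of
the durations $t\le H$ of accepting runs is definable.
\end{lemma}

\begin{proof}
Take $n$ large, and call the counters other than the two designated ones
\emph{extra}. An extra counter is reset at most $\kappa$ times. While it is not
reset it does not decrease, so it changes its cell at most $k$ times, where $k+1$
is the number of cells. Hence an accepting run is a concatenation of a bounded
number of single edges and \emph{phases}, where in a phase no extra counter is
reset or changes its cell. The bound is computable and independent of $n$. All
counter values are at most $H$.

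Fix the cells of the extra counters. Evaluate the atoms on these counters, and
delete the edges that reset them. This gives a tick automaton with two counters. A
phase of duration $t$ is exactly a run of this automaton such that, for the
starting value $N$ of each extra counter, both $N$ and $N+t$ lie in the fixed
cell. Thus phases are definable by Lemma~\ref{lem:twocounters}. Single edges are
definable, and so are the finitely many types of concatenation. \qed
\end{proof}

\subsection{Synthesis and optimal time}

\begin{theorem}[Two recurrent parametric clocks]
\label{thm:main}
Let $\TT$ be $\NN$ or $\RR$. Let $\TA$ be a PTA with one integer parameter,
polynomial constraints and at most two recurrent parametric clocks, and let $\phi$
be a state property. One can compute a partition of $\ZZ$ into finitely many
progressions and, for each of them, either the value $\infty$ or a polynomial in
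$\QQ[p]$ that agrees with $\Opt_{\TA,\phi}$ on it.
\end{theorem}

\begin{proof}
Negative values are handled by substituting $-p$ for $p$, so consider $n\in\NN$.
Take the tick automaton of Lemma~\ref{lem:tick}. Suppose that it has $c$ control
states and $j$ counters. Let $F\in\NN[n]$ be at least as large, on $\NN$, as every
polynomial in its guards. Capping the counters at $F$ does not change the truth of
any guard, and it leaves a finite graph with $H=c(F+1)^j$ vertices. So
$\Opt_{\TA,\phi}(n)$ is computable for each $n$, and it is at most $H(n)$ if it is
finite.

By Lemma~\ref{lem:phases}, the family $T$ of the durations $t\le H$ of accepting
runs is definable, and $\Opt_{\TA,\phi}(n)=\min T_n$. By Lemma~\ref{lem:normal},
each of the families $(T_{an+r})_n$, $r\in[n_0,n_0+a)$, is a finite union of
simplices in $\ZZ$. If there is no simplex, then $\Opt_{\TA,\phi}(an+r)=\infty$
for all $n$. Otherwise $\Opt_{\TA,\phi}(an+r)$ is the least value of a vertex,
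since the minimum of a simplex in $\ZZ$ is attained at a vertex. The vertices are
finitely many polynomials, and for large $n$ one of them is the least.
Substituting $(p-r)/a$ for $n$ in it gives the required polynomial. The finitely
many remaining parameter values form singleton progressions. \qed
\end{proof}

\begin{corollary}
\label{cor:synth}
Under the assumptions of Theorem~\ref{thm:main}, the sets
$\Gamma(\TA,\exists\Diamond\phi)$ and $\Gamma(\TA,\forall\Box\phi)$ are computable
finite unions of progressions. In particular, it is decidable whether they are
empty, finite, or equal to $\ZZ$.
\end{corollary}

\begin{proof}
The first set is where $\Opt_{\TA,\phi}$ is finite. The second is where
$\Opt_{\TA,\neg\phi}$ is infinite. \qed
\end{proof}

\begin{corollary}
\label{cor:curve}
Let $\TA$ have polynomial constraints in parameters $p_1,\dots,p_k$ and at most
two recurrent parametric clocks. Let $\psi$ be $\exists\Diamond\phi$ or
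$\forall\Box\phi$, and let $g_1,\dots,g_k\in\ZZ[p]$. Then the set of $n\in\ZZ$
such that $\TA$ satisfies $\psi$ under the valuation $(g_1(n),\dots,g_k(n))$ is a
computable finite union of progressions.
\end{corollary}

\begin{proof}
Substitute $g_i$ for $p_i$ in $\TA$ and $\phi$. No concrete clock becomes
parametric, so Corollary~\ref{cor:synth} applies. \qed
\end{proof}

\section{Parametric timed automata with nested properties}
\label{sec:nested}

With quadratic constraints the difference of two clocks can hold two counters, as
the quotient and the remainder modulo $p$. The remainder can be tested by repeated
subtraction of $p$, but this destroys the quotient. A nested formula can perform
that test on a side branch. This encoding was used for CTL on parametric
one-counter automata in \cite{GHOW10}. The bound $p^2$ lets two clocks carry it
out.

A state satisfies $\exists(\chi\Until\chi')$ if some run from it ends in a state
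satisfying $\chi'$, and all earlier states of the run satisfy $\chi$. Let
$\mathit{claim}$, $\mathit{test}$, $\mathit{ok}$ and $\mathit{halt}$ denote sets
of locations, and put
\[
\psi_0=\exists\Big(\big(\neg\mathit{claim}\vee
\exists(\mathit{test}\Until\mathit{ok})\big)\Until\mathit{halt}\Big).
\]

\begin{theorem}[Nested properties]
\label{thm:nested}
Let $\TT$ be $\NN$ or $\RR$. For PTAs with two clocks, one integer parameter and
constraints of degree at most $2$, it is undecidable whether the initial state
satisfies $\psi_0$ for some value of the parameter.
\end{theorem}

\begin{proof}
We reduce from the halting problem for two-counter machines started with both
counters zero \cite{Minsky67}. An instruction either increments a counter, or
tests a counter for zero and decrements it if it is not zero.

The automaton has clocks $x,y$. Its \emph{main} locations, including the initial
one, have invariant $y\le0$. In a main location the value $z$ of $x$ serves as a
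register, which guards can compare with polynomials. The first transition checks
$p\ge2$ by the guard $x\le p-2$. For $0\le z\le p^2$ and $e\in\{1,p\}$, the
following operations lead from one main location to another through auxiliary
locations.
\begin{itemize}
\item To add $e$, wait until $y=e$ and reset $y$.
\item To subtract $e$, wait until $x=p^2$ and reset $x$, then wait until $y=p^2-e$
and reset $y$. The second delay is $z-e$. So this is possible exactly when
$z\ge e$, and it leaves $x=z-e$.
\end{itemize}

Encode counter values $c_1,c_2\in\{0,\dots,p-1\}$ by $z=c_1+pc_2$. The test
$c_2=0$ is the guard $x<p$, and its negation is $x\ge p$. To test $c_1$, the
automaton guesses the answer and enters a main location in $\mathit{claim}$ that
records the guess. This location has two outgoing transitions. One continues the
simulation. The other enters a separate part of the automaton, which subtracts $p$
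any number of times and then moves to a sink in $\mathit{ok}$. The guard of that
move is $x=0$ if the claim is that $p$ divides $z$, and $0<x<p$ if the claim is
that it does not.

The set $\mathit{test}$ consists of the claim locations and these separate parts.
The transition that continues the simulation leads to a location outside
$\mathit{test}$ and $\mathit{ok}$. Hence $\exists(\mathit{test}\Until\mathit{ok})$
holds in a claim location exactly when the claim is true.

To decrement a counter, subtract $1$ or $p$. To increment $c_2$, add $p$ and check
$x<p^2$. To increment $c_1$, add $1$ and claim that $p$ does not divide $z$. These
two checks fail exactly when the counter would reach $p$. Let $\mathit{halt}$
consist of the location of the halting instruction, which cannot be reached from
the separate parts. Then $\psi_0$ holds if and only if $p\ge2$ and the machine
halts with both counters below $p$ throughout. Such a $p$ exists if and only if
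the machine halts. \qed
\end{proof}

\end{document}
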